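# An Exact Invasion Threshold for Fake News on Small-World Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones, Pauls and Fu model fake news as a coordination game on a network in which static fact-checkers punish false stories. Their simulations show long-lived echo chambers, which their weak-selection analysis cannot describe. We analyze the game at any fixed selection strength, with asynchronous updating and summed payoffs, on regular small-world networks in which a fraction $q$ of the edges are shortcuts. The degree is fixed, but must be large in terms of the other parameters. Real news earns $1$ from each like-minded neighbor or fact-checker. Fake news earns $d>1$ from each like-minded neighbor and loses $g$ to each fact-checker. We prove that the critical density of randomly placed fact-checkers for invasion is
$$p^*=\frac{d(1-q)-1}{gq}.$$
Below $p^*$, with probability bounded away from zero, one sharer establishes fake news in a positive fraction of the population for an exponentially long time. Above $p^*$, the outbreak size is bounded in probability. For the original payoffs and $q\le 1/6$, every density less than one is below $p^*$. Yet evenly spread fact-checkers, at any density above $2/7$, eradicate fake news from an evenly divided population in logarithmic time.

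## Significance Statement

Random recruitment of fact-checkers leaves a few communities unwatched. We show that in a large, highly connected and sufficiently clustered small world, these communities restart one another's echo chambers faster than the chambers collapse. Fake news then persists even where it is heavily outnumbered. Enough fact-checkers, spread evenly, remove this refuge.

## 1 Background

Whether ordinary users can police misinformation depends on who talks to whom. Ref. [1] introduced a spatial game to study this question. Its simulations found that networks need two to three times as many fact-checkers as well-mixed populations, because fake news shelters in echo chambers. Its analytic results use pair approximation and weak selection, a regime in which the chambers disappear. The authors hypothesized that the chambers require high clustering, and they left the best placement of fact-checkers open. Adaptive placement has since been proposed for a related model [2].

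Much of the theory of games on graphs also assumes weak selection [3, 4]. Refs. [5, 6] go beyond it on homogeneous lattices. In particular, Ref. [6] uses the fact that a player surrounded by her own type protects her neighbors, as we do below. It is also well known that local cohesion helps a coordinated behavior to spread and that long ties can hinder it [7, 8]. These works have no random environment of punishers.

Rare favorable regions are better understood for epidemics. On heavy-tailed networks, long-lived hubs reinfect one another and remove the threshold of the contact process [9, 10]. Our survival proof follows that plan, on a network with no hubs. Ref. [11] proved extinction through a recursion for survival times on trees with a permanently infected parent. Our extinction proof starts from that idea, but must handle players who reinforce one another and never recover on their own. For epidemics, Ref. [12] found that random immunization works on small worlds, and Ref. [13] conjectured that rare regions are typically unimportant on networks of infinite dimension. The fake news game behaves differently.

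Here we determine when fake news can invade a small world of large degree, and we show that it then persists for an exponentially long time. To our knowledge, these are the first rigorous results for the game of Ref. [1] at fixed selection strength.

## 2 Methods & Model

Each individual is either a permanent fact-checker $C$ or a *spreader*. A spreader shares real news $A$ or fake news $B$. The payoffs to the row player are

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $A$ | $1$ | $0$ | $1$ |
| $B$ | $0$ | $d$ | $-g$ |
| $C$ | $0$ | $0$ | $0$ |

with $d>1$ and $g>0$. The *original payoffs* of Ref. [1] are $d=2$ and $g=4$. As in the derivations there, a player's payoff $\pi$ is summed over her neighbors, and her fitness is $e^{\beta\pi}$ with $\beta>0$.

Each spreader updates at rate one. She draws a neighbor with probability proportional to fitness and copies that neighbor's strategy. If she draws a fact-checker, nothing changes. We write $B_t$ for the set of $B$ players at time $t$.

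The network is a regular version of the Watts–Strogatz small world [14], in the spirit of Ref. [15]. Fix $q\in(0,1)$ and a degree $k$, and put
$$r=\lfloor(1-q)k/2\rfloor,\qquad m=k-2r.$$
Place an even number $N$ of individuals on a ring, and join each to the $r$ nearest on either side. Then add a uniformly random $m$-regular graph of *shortcuts* that shares no edge with the ring. Under *random placement*, each individual is independently a fact-checker with probability $p\in(0,1)$.

We use two initial conditions. In the *single start*, one uniformly chosen spreader plays $B$ and the others play $A$. In the *divided start*, each spreader independently plays $A$ or $B$ with probability $1/2$. Probabilities include the network, the placement and the dynamics. "With high probability" refers to $N\to\infty$ with everything else fixed.

## 3 Results

### 3.1 Echo Chambers and the Critical Density for Invasion

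**Theorem 1.** *Fix $d>1$, $g,\beta>0$ and $p,q\in(0,1)$, and let $p^*=(d(1-q)-1)/(gq)$. Place the fact-checkers at random. The following hold for every $k$ that is large enough in terms of these five parameters.*

*(a) Suppose $p<p^*$. There is $c_k>0$, independent of $N$, such that for large $N$ the single start gives*
$$\mathbb P\big(|B_t|\ge c_kN\ \text{ for all } t\in[c_k^{-1}\log N,\ e^{c_kN}]\big)\ge c_k .$$
*From the divided start, with high probability $|B_t|\ge c_kN$ for all $t\le e^{c_kN}$. Both bounds hold within a single connected component of spreaders.*

*(b) Suppose $p>p^*$. From the single start,*
$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P(\text{more than $n$ individuals ever play }B)=0 .$$

The proofs are in the Supplementary Information. To see where $p^*$ comes from, consider a stretch of the ring that has no fact-checkers and is filled with $B$ players. Each earns about $d(1-q)k$ from the ring and loses about $gpqk$ through her shortcuts. An $A$ player earns at most $k$. The stretch can therefore repair itself when
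$$\Delta:=d(1-q)-gpq-1>0,$$
which is the condition $p<p^*$.

Such stretches are rare. One of length about $\ell k$ has probability $e^{-O(\ell k)}$, so in a small world the next one is $O(\ell k/\log k)$ steps away. Fake news crosses each hostile step with probability $e^{-O(k)}$, and it starts a new chamber with probability $e^{-O(k^2)}$. Meanwhile the first chamber lasts for a time $e^{c\ell k^2}$. For large $\ell$ and then large $k$, the lifetime exceeds the waiting time.

The clustering coefficient tends to $\tfrac34(1-q)^2$ as $N$ and then $k$ grow. For the original payoffs and large degree, Theorem 1 gives the following picture.

| Shortcut fraction | Limiting clustering | Fake news can invade |
|---|---|---|
| $0<q\le 1/6$ | at least $25/48$ | at each fixed $p\in(0,1)$ |
| $1/6<q<1/2$ | between $3/16$ and $25/48$ | below $p^*=(1-2q)/(4q)$, and not above |
| $1/2\le q<1$ | at most $3/16$ | at no fixed $p\in(0,1)$ |

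Within this family of networks, the table gives a precise form of the clustering hypothesis of Ref. [1]. The rewiring fraction $0.03$ used there falls in the first row.

### 3.2 Targeted Fact-checking

Random fact-checkers can keep fake news rare without removing it. Even coverage removes it.

**Theorem 2.** *Fix $d,g,\beta,q$ as above, and fix $p$ with $d/(d+g+1)<p<1$. Let $k$ be large enough, and use the divided start.*

*(a) Under random placement, with high probability $|B_t|\le C_0N/k$ for all $t\in[t_k,e^{c_kN}]$. Here $t_k,c_k>0$ do not depend on $N$, and $C_0$ depends on neither $N$ nor $k$.*

*(b) There is a placement of at most $pN$ fact-checkers, depending only on the network, for which fake news is extinct by time $5\log N$ with high probability.*

The placement in (b) gives every individual nearly the same number of fact-checking neighbors. It can be found by local resampling [16] and uses no centrality measure.

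For the original payoffs, $q\le1/6$ and $p>2/7$, both theorems apply. The same budget then gives an eradication time of at least $e^{c_kN}$ under random placement, and at most $5\log N$ under even placement.

## 4 Discussion and Conclusion

Making real news the majority and stopping fake news from invading are different tasks. The critical density measured in Ref. [1] concerns the first. When $d/(d+g+1)<p<\min(p^*,1)$, our results give a pseudo-steady state of exponential duration, in which real news dominates and fake news keeps a positive share. The threshold $p^*$ does not depend on $\beta$, although the required degree does.

The theorems have limits. They need large degree, so they do not cover the simulations with $k=8$. They use summed payoffs, asynchronous updating and a regular network. The constant $c_k$ in Theorem 1(a) is extremely small, so the effect proved here concerns very large populations. We do not treat $p=p^*$, and Theorem 1(b) does not give the eradication time from a divided start. The last question, and the effect of heterogeneous degrees, are natural next steps.

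## 5 References

[1] M. I. Jones, S. D. Pauls, F. Fu. Spatial games of fake news. arXiv:2206.04118. Published as: Containing misinformation: Modeling spatial games of fake news. *PNAS Nexus*, 2024.

[2] *Applied Sciences* 16(10):4740, 2026. doi:10.3390/app16104740.

[3] H. Ohtsuki, C. Hauert, E. Lieberman, M. A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* 441, 2006.

[4] B. Allen et al. Evolutionary dynamics on any population structure. *Nature* 544, 2017.

[5] S. Evilsizor, N. Lanchier. Evolutionary games on the lattice: death-birth updating process. *Electron. J. Probab.* 21, 2016.

[6] E. Foxall, N. Lanchier. Evolutionary games on the lattice: death and birth of the fittest. arXiv:1605.04037.

[7] S. Morris. Contagion. *Rev. Econ. Stud.* 67, 2000.

[8] D. Centola, M. Macy. Complex contagions and the weakness of long ties. *Am. J. Sociol.* 113, 2007.

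[9] S. Chatterjee, R. Durrett. Contact processes on random graphs with power law degree distributions have critical value 0. *Ann. Probab.* 37, 2009.

[10] T. Mountford, J.-C. Mourrat, D. Valesin, Q. Yao. Exponential extinction time of the contact process on finite graphs. arXiv:1203.2972.

[11] S. Bhamidi, D. Nam, O. Nguyen, A. Sly. Survival and extinction of epidemics on random graphs with general degrees. arXiv:1902.03263.

[12] R. Pastor-Satorras, A. Vespignani. Immunization of complex networks. arXiv:cond-mat/0107066.

[13] M. A. Muñoz, R. Juhász, C. Castellano, G. Ódor. Griffiths phases on complex networks. arXiv:1009.0395.

[14] D. J. Watts, S. H. Strogatz. Collective dynamics of 'small-world' networks. *Nature* 393, 1998.

[15] B. Bollobás, F. R. K. Chung. The diameter of a cycle plus a random matching. *SIAM J. Discrete Math.* 1, 1988.

[16] R. A. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57, 2010.

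[17] B. Bollobás. *Random Graphs*, 2nd ed. Cambridge University Press, 2001.

[18] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[19] M. Krivelevich. Expanders: how to find them, and what to find in them. *Surveys in Combinatorics*, 2019.

[20] R. Durrett, P. Jung. Two phase transitions for the contact process on small worlds. arXiv:math/0501481.

---

# Supplementary Information

## S1 Preliminaries

Constants $c,c_1,C_1,C_2$ are positive and do not depend on $k$ or $N$. We always take $k$ large in terms of the constants already chosen.

Give each update an independent uniform *mark* in $[0,1]$. The updating player is $B$ afterwards exactly when her mark is at most the probability of that outcome. Enlarging the set of $B$ players raises the payoffs of $B$ players and lowers those of $A$ players, so it raises this probability. Hence processes driven by the same updates and marks stay ordered. We say that the one with more $B$ players *dominates*.

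An $A$ player with $j$ neighbors playing $B$ has payoff $k-j$. All payoffs lie in $[-gk,dk]$, so each neighbor is drawn with probability at least
$$\delta=k^{-1}e^{-\beta(d+g)k}.$$

A uniform $m$-regular graph avoids the ring edges with probability bounded away from zero [17, Section 2.4]. By Friedman's theorem [18], with high probability all nontrivial eigenvalues of the shortcut graph therefore have modulus at most $2\sqrt m$. The expander mixing lemma then gives, for all vertex sets $X,Y$,
$$\big|e(X,Y)-m|X||Y|/N\big|\le2\sqrt{m|X||Y|}.\tag{1}$$
Here $e(X,Y)$ counts the pairs in $X\times Y$ joined by a shortcut.

In Sections S2 and S3, $\eta>0$ is a sufficiently small constant and $\varepsilon=e^{-\beta\eta k/2}$.

## S2 Echo Chamber Longevity: Proof of Theorem 1(a)

### S2.1 A Single Chamber

Assume $\Delta>0$. Put $M=\lceil1/\eta\rceil$ and $s=\lfloor r/M\rfloor$. The integer constant $\ell\ge4$ will be chosen in Section S2.3.

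A *chamber* is an interval of the ring made of $\ell+2M$ consecutive *cells* of $s$ vertices, with a margin of $r$ vertices at each end. It must contain no fact-checker, and each of its vertices must have at most $(p+\eta)m$ shortcuts to fact-checkers. Its length $\lambda$ is at most $\ell k$. Vertices whose cells are at most $M-1$ apart are adjacent.

The *window* of one of the $\ell$ central cells consists of the $2M-3$ cells within $M-2$ of it. A central cell is *active* if every cell in its window has at least $(1-\eta/2)s$ players of type $B$. The chamber is *on* if at least $\ell/2$ central cells are active.

Divide time into *slots* of length $k$, and group these into *periods* of $\ell$ slots. A cell has a *fault* in a slot if more than $\eta s/2$ of its vertices either fail to update or receive a mark above $1-\varepsilon$. A chamber *breaks down* in a period if it has at least $\ell/(8M)$ faults.

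**Lemma 1.** *In any given period:*

*(i) A chamber has no fault with probability at least $1/2$. It breaks down with probability at most $e^{-c_1\ell k^2}$, where $c_1$ does not depend on $\ell$.*

*(ii) If it starts on and does not break down, it ends on. Moreover, at every moment one of its cells contains two $B$ players.*

*(iii) If it starts with an active cell and has no fault, it ends on.*

*Proof.* Faults are independent, and each has probability at most $2^s(e^{-k}+k\varepsilon)^{\eta s/2}\le e^{-ck^2}$. There are $\ell(\ell+2M)$ possible faults. A union bound gives (i).

Suppose each cell in the window of cell $i$ has at least $(1-\eta)s$ players of type $B$. Then every $B$ player in cell $i$ has payoff at least
$$d\big((1-\eta)(2M-3)s-1\big)-g(p+\eta)m\ \ge\ (1+\Delta-O(\eta))k\ \ge\ (1+\eta)k .$$
Every vertex within $M-1$ cells of $i$ has such a neighbor. It therefore plays $B$ after any update with mark at most $1-\varepsilon$.

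Now let $i$ be active at the start of a slot in which no cell within $M-1$ of $i$ has a fault. By induction over the updates, only vertices with marks above $1-\varepsilon$ can turn to $A$ in these cells, and the supposition above holds throughout the slot. At the end, each of these cells has at least $(1-\eta/2)s$ players of type $B$. So $i$ and its central neighbors are active. This proves (iii).

For (ii), each fault affects fewer than $2M$ central cells, so faults cause fewer than $\ell/4$ losses in all. In particular, every slot has an unaffected active cell. More than $3\ell/4$ slots have no fault, and in each of them the number of active cells rises unless it is already $\ell$. The number must therefore reach $\ell$, and it ends above $3\ell/4$. ∎

### S2.2 The Network of Chambers

Call two chambers *linked* if a path of spreaders of length at most $k/2$ joins them.

**Lemma 2.** *With high probability there are an integer $u\ge e^{-O(\ell k)}N$ and a family of at least $u$ disjoint chambers, all in one component of spreaders, with the following property. Every subfamily of size $j\le u$ is linked to at least $8j$ other members of the family.*

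*Proof.* Generate the spreaders as $S_1\cup S_2$, where $S_1$ and $S_2$ are independent Bernoulli sets. Give $S_1$ density $1-p-\eta/2$, so that $S_2$ has a positive constant density. Put $\sigma=1-p-\eta>0$.

With high probability $|S_1|\ge\sigma N$. By (1), the shortcut graph on $S_1$ has average degree at least $\sigma m/2$. It therefore has an induced subgraph, on a set $V'$, of minimum degree at least $\sigma m/4$. If $X\subset V'$ and $Y$ is its shortcut neighborhood in $V'$, then $e(X,Y)\ge\sigma m|X|/4$. By (1),
$$|Y|\ge\min\{\sigma N/8,\ \sigma^2m|X|/256\}.\tag{2}$$
Also by (1), a shortcut joins any two sets of size at least $\sigma N/8$. Thus $V'$ is connected and $|V'|\ge\sigma N/8$.

Cut the ring into intervals of length $\lambda$, discarding the remainder. By the Chernoff and Chebyshev inequalities, with high probability at most $e^{-ck}N$ vertices have more than $(p+\eta)m$ shortcuts to the complement of $S_1$. So at least $\sigma N/(10\lambda)$ intervals meet $V'$ and contain no such vertex. Each of them lies inside $S_2$ independently with probability $e^{-O(\ell k)}$, and it is then a chamber. With high probability we obtain $n\ge e^{-O(\ell k)}N$ chambers meeting $V'$.

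Put $u=\lfloor n/100\rfloor$. By (2), any two disjoint families of $u$ of these chambers are joined in $V'$ by a path of length $O(\ell k/\log k)\le k/2$.

We finish with a standard pruning argument [19]. Let $Z$ be a largest family of at most $2u$ chambers that is linked to at most $8|Z|$ others. At least $n-18u\ge u$ chambers are neither in $Z$ nor linked to it, so $|Z|<u$. Delete $Z$. A remaining subfamily that violated the lemma could be added to $Z$, contrary to maximality. ∎

### S2.3 Restarting a Chamber

Fix the family from Lemma 2. For each ordered linked pair $(I,I')$, choose a walk on spreaders with at most $2k$ vertices, counted with repetition. It first visits every cell of $I$, then travels to $I'$, and finally visits every vertex of one window of $I'$.

An *attempt* occupies two consecutive periods. It succeeds if the following three conditions hold.

1. In the last unit of time of the first period, the $i$th vertex of the walk updates during the $i$th subinterval of length $1/(2k)$, with mark at most $\delta$.
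2. No other update occurs in $I$ or on the walk during that unit of time.
3. The chamber $I'$ has no fault in the second period.

An attempt succeeds with probability at least
$$\tfrac12e^{-(\ell+2)k}\big(\delta/(2k)\big)^{2k}\ge e^{-C_1k^2},\qquad C_1=2\beta(d+g)+1 .$$
A mark of at most $\delta$ makes a player $B$ whenever she has a $B$ neighbor. Suppose some cell of $I$ has two $B$ players when the walk begins. In a successful attempt, every vertex visited from that cell onward becomes $B$. By Lemma 1(iii), $I'$ then ends the attempt on.

An *epoch* consists of $J=\lceil e^{2C_1k^2}\rceil$ consecutive attempts. Choose $\ell$ so that $c_1\ell\ge2C_1+2$. Then chambers break down during an epoch independently, each with probability at most $\rho=e^{-k^2}$.

A link *fails* if all its $J$ attempts fail, which has probability at most $\exp(-e^{C_1k^2})$. This event depends only on updates within distance $3k$ of $I$, so it shares vertices with at most $k^{O(k)}$ other such events. Among any $j$ links, at least $j/k^{O(k)}$ therefore have independent failures. So all $j$ fail with probability at most $\rho^j$.

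**Lemma 3.** *Suppose at least $j$ chambers are on at the start of an epoch, where $1\le j\le u$. With probability at least $1-4^{-j}$, at least $2j$ are on at its end and at least $j/2$ contain a $B$ player throughout.*

*Proof.* Fix $j$ chambers that are on. Except with probability $2^j\rho^{j/2}$, some $\lceil j/2\rceil$ of them have no breakdown. For each subfamily of that size, fix in advance $4j$ links from it to distinct targets. The probability that $j$ of these links fail, or that $j$ of the targets break down, is at most $2\cdot2^{4j}\rho^j$. There are at most $2^j$ subfamilies, so these exceptional events have total probability at most $4^{-j}$. Outside them, Lemma 1 gives both claims. ∎

In the single start, with probability bounded below independently of $N$, the first $B$ player lies in one of our chambers and fills it by time one. By Lemma 3, with probability at least $1/2$ the number of chambers that are on then reaches $u$ within $O(\log N)$ epochs. Each later epoch maintains this number except with probability $4^{-u}$. The length of an epoch does not depend on $N$, so the first claim of Theorem 1(a) follows.

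In the divided start, with high probability a positive fraction of the chambers begin entirely $B$. Lemma 3 gives the second claim in the same way. ∎

## S3 Extinction above the Threshold: Proof of Theorem 1(b)

### S3.1 The Limiting Network

A *line* is a copy of $\mathbb Z$ in which points at distance at most $r$ are adjacent. Start with one line, and call its vertex $0$ the root $o$. Add shortcuts until every vertex has $m$, each new shortcut leading to vertex $0$ of a new line. The resulting graph $\mathbb G$ is a version of the "big world" of Ref. [20]. It is the local limit of our network, because with high probability no short cycle near a given vertex uses a shortcut.

The event that more than $n$ individuals ever play $B$ is determined within distance $n+2$ of the first one. So it is enough to prove the following on $\mathbb G$: starting from a single $B$ at $o$, almost surely only finitely many vertices ever play $B$.

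Assume $\Delta<0$. The *satellites* of a vertex are its $m$ or $m-1$ shortcut neighbors that lie farther from $o$. A vertex is *regular* if at least $(p-\eta)m$ of its satellites are fact-checkers and at least two are spreaders. Different vertices have disjoint sets of satellites. Hence vertices are irregular independently, each with probability at most $e^{-ck}$.

Call a $B$ player *weak* if her payoff is at most $(1-\eta)k$. A regular $B$ player with at most $\eta k$ satellites playing $B$ is weak, since her payoff is at most
$$d(2r+1+\eta k)-g(p-\eta)m\le(1+\Delta+O(\eta))k .$$
Call a spreader *sheltered* if all her $B$ neighbors are weak and she has an $A$ neighbor with payoff at least $k-1$. A sheltered player is $A$ after any update with mark above $\varepsilon$.

### S3.2 Dominating Processes

We organize $\mathbb G$ into a tree of *nodes*. Each node $v$ has a *region* $\Omega_v$ and a *gate* $X_v\subset\Omega_v$. The rest of the region is its *interior*.

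- Each vertex $y$ has a *star node* with gate $\{y\}$. Its region consists of $y$, the satellites of $y$, and everything beyond them. Its children are the level-0 nodes of the lines of these satellites.
- Each line has a *line node* at every level $i\ge0$. The gate is $\{0\}$ for $i=0$, and $\{x:(i-1)r<|x|\le ir\}$ otherwise. The region is the union of the star regions of the line's vertices in gates of level at least $i$. The children are the star nodes of the gate vertices and the line node of level $i+1$.

The root node is the level-0 node of the first line. Each node has at most $k$ children, and their regions are disjoint. Only gate vertices have neighbors outside a region.

Fix $n$, and hold at $A$ all spreaders in the interiors of the nodes of generation $n$. This makes every chain below finite. Our estimates will not depend on $n$.

Let $W_v$ be the union of the infinite components of the graph induced by the spreaders in $\Omega_v$. The *envelope* of $v$ is the game on $W_v$ with every spreader outside $W_v$ frozen at $B$, subject to one change. Whenever $W_v\setminus X_v$ contains no $B$, we set all of $X_v\cap W_v$ to $B$ and hold it there. The envelope is then *quiet*. Otherwise it is *busy*.

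A quiet period ends with the *birth* of an interior $B$ player. Let $b_v$ be the rate of births and $h_v$ the mean length of a busy period. Put
$$w_v=b_vh_v,\qquad \zeta_v=\prod_{a\text{ child of }v}(1+w_a).$$
We set $w_v=0$ if $b_v=0$, as happens in generation $n$. The estimates below show inductively that every $w_v$ is finite.

**Lemma 4.** *Consider finitely many independent finite Markov chains. Chain $i$ has a quiet state, which it leaves at rate $b_i$ and returns to after mean time $h_i<\infty$. Put $w_i=b_ih_i$ and $\zeta=\prod_i(1+w_i)$. Let $L_t$ be the amount of time before $t$ during which all chains are quiet.*

*(i) If all start quiet, then $\mathbb E T\le\zeta\,\mathbb E L_T$ for every stopping time $T$.*

*(ii) If chain $i$ has just left its quiet state and the others are quiet, then the mean time $e_i$ until all are quiet is at most $h_i\prod_{j\ne i}(1+w_j)$.*

*Proof.* By independence, the long-run fraction of time that all chains are quiet is $1/\zeta$. By renewal theory it also equals $1/(1+\sum_i b_ie_i)$. Hence $\sum_i b_ie_i=\zeta-1$.

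Excursions of type $i$ begin at rate $b_i$ per unit of $L$. Those begun by time $T$ therefore have expected total length $(\zeta-1)\mathbb EL_T$, which gives (i). This argument allows $T$ to depend on other independent updates as well.

Ignoring chain $i$ can only shorten excursions, so $\sum_{j\ne i}b_je_j\ge\prod_{j\ne i}(1+w_j)-1$. Subtracting gives (ii). ∎

Consider a busy period of $v$ that begins with a birth at $x$. Run the envelopes of its children with the same updates and marks. They are independent of one another. Start them all quiet, unless $x\in W_a\setminus X_a$ for a child $a$. In that case, start $a$ just after a birth at $x$. Each child's envelope then dominates that of $v$ on its own set $W_a$ throughout the busy period.

The exception occurs only for star children of a line node. By monotonicity, the rate of birth at $x$ is then at most the corresponding rate for $a$.

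Let $\tau_v$ be the largest expected time, over all such ordered joint states, that the children spend all quiet before $v$ becomes quiet. Applying Lemma 4(ii) and then Lemma 4(i) gives
$$w_v\le\sum_{a\text{ star child of }v}w_a\prod_{a'\ne a}(1+w_{a'})+b_v\tau_v\zeta_v .\tag{3}$$

### S3.3 Clearing a Node

A vertex of $W_v$ is *stranded* at $v$ if it lies in $\Omega_a\setminus W_a$ for some child $a$. Stranded vertices form whole finite components of spreaders in the regions $\Omega_a$, and each such component meets $X_a$.

The *defects* of $v$ are its stranded vertices, together with the irregular vertices of $\Omega_v$ within distance two of $X_v$. Let $D_v$ be their number, and put $K=k^{5k}$.

**Lemma 5.** *We always have $b_v\le k^2$ and $\tau_v\le K^{D_v+1}$. If $D_v=0$, then $b_v\le k|X_v|\varepsilon$, and the birth rates of the children sum to at most $2k^2\varepsilon$. If $D_v=0$ and $v$ is a line node, then $\tau_v\le2k$.*

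*Proof.* We have $|X_v|\le k$, and the gates of $v$ and its children contain at most $2k$ vertices in all. Thus $b_v\le k^2$, and the children's birth rates sum to at most $2k^2$.

Let $U$ consist of the vertices of $W_v$ that are stranded or lie in one of these gates. While the children are all quiet, $W_v\setminus U$ is entirely $A$. Let $H_0$ consist of the defects in $U$, together with $X_v\cap W_v$ if $v$ is a star node.

Every vertex of $U\setminus H_0$ is a regular vertex of $X_a\cap W_a$ for some child $a$. While the children are all quiet, it therefore has no $B$ satellite, and it has an $A$ satellite in $W_v\setminus U$ with payoff at least $k-1$.

The components of $W_v$ are infinite, so each component of $H_0$ has a neighbor in $W_v\setminus H_0$. Choose one, and add it to $H_0$ if it lies in $U$. This gives a set $H$ with $|H|\le2(D_v+1)$, each component of which is adjacent to $W_v\setminus U$. Put $E=U\setminus(H\cup X_v)$, so that $|E|\le k$. When the children are all quiet and $H$ contains no $B$, every vertex of $E$ is sheltered.

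A *trial* starts when the children are all quiet. It succeeds when $v$ becomes quiet. It is stopped earlier by a birth in a child's envelope, or by an independent clock of rate one. Writing $B$ for the current set of $B$ players, define
$$\varphi=k^{-4|B\cap E|}\,(\delta/k^4)^{|B\cap H|}.$$
Set $\varphi=1$ on success and $\varphi=0$ if the trial is stopped.

Let $f$ count the $B$ players in $H$ that have an $A$ neighbor. A stranded vertex outside the gates has only stranded spreader neighbors. So the events that lower $\varphi$, including stopping, have total rate at most $2k+kf+2k^2+1$. Each lowers it by at most $\varphi$.

If $H$ contains a $B$, then $f\ge1$, and each of the $f$ players turns to $A$ at rate at least $\delta$. This contributes at least $f(k^4-1)\varphi$ to the drift. Otherwise $f=0$, and $E$ contains a sheltered $B$ player, who contributes at least $(k^4-1)\varphi/2$. In both cases the total drift is nonnegative.

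Optional stopping shows that a trial succeeds with probability at least
$$k^{-4k}(\delta/k^4)^{2(D_v+1)}\ge K^{-(D_v+1)}.$$
Its mean length is at most one. Repeating trials gives $\tau_v\le K^{D_v+1}$.

Now suppose $D_v=0$. In the quiet state of $v$ or of a child, the gate players are weak. Each interior spreader adjacent to them is regular, and so is sheltered. This gives the bounds on the birth rates.

For a line node we also have $H=\varnothing$. Use instead trials that are stopped at a child's birth or after time $k$. A trial succeeds if every vertex of $E$ updates, none receives a mark of at most $\varepsilon$, and no child has a birth. This has probability at least $1-ke^{-k}-O(k^3\varepsilon)\ge1/2$. Hence $\tau_v\le2k$. ∎

### S3.4 Star Nodes

A star needs a finer argument, because its center may stop being weak once many satellites copy her. We show that this is too rare to matter unless many of its children are themselves long-lived. Call a child $a$ *slow* if $w_a>1$ and *fast* otherwise, ignoring children whose gate is a fact-checker. Put $j=\lfloor\eta k/2\rfloor$.

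**Lemma 6.** *If a star node $v$ has no defects and fewer than $j$ slow children, then $w_v\le5k^2\varepsilon\zeta_v$.*

*Proof.* Let $y$ be the gate vertex. We may assume $y\in W_v$, since otherwise $w_v=0$. Write $x_a$ for the gate vertex of a child $a$. Factor $\zeta_v=\zeta_{\rm f}\zeta_{\rm s}$ over the fast and slow children.

*Step 1: one fast child with a weak center.* For fast $a$, let $Y_a$ be the game on $W_a$ with all other spreaders frozen at $B$ and with the payoff of $y$ capped at $(1-\eta)k$. Its quiet state is all $A$, and it leaves that state at a rate $b'_a\le\varepsilon$.

These rates are within a factor $k$ of one another. Indeed, in the quiet state the fitness of $y$ does not depend on $a$, and the total fitness around $x_a$ lies between $e^{\beta k}$ and $ke^{\beta k}$.

The envelope of $a$ dominates $Y_a$. While that envelope is quiet, only $x_a$ can be $B$ in $Y_a$, and it is sheltered. By Lemma 4(i), a busy period of $Y_a$ has mean at most $2(1+w_a)\le4$.

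*Step 2: all fast children.* The chains $Y_a$ are independent. Start one of them just after a birth and the others quiet. By Lemma 4(ii), they are all quiet after mean time at most $4(1+4\varepsilon)^k\le5$. Say that an *overflow* occurs if $j$ of them are busy simultaneously before then.

Put $b'=\sum_ab'_a$. In the long run, the number of busy chains jumps up to $j$ at rate at most $b'(4k\varepsilon)^{j-1}$. Excursions started by any given $a$ occur at rate at least $b'/(2k^2)$. So an overflow has probability at most
$$2k^2(4k\varepsilon)^{j-1}\le e^{-ck^2}\le1/K .$$

*Step 3: removing the cap.* Let $Y$ be the envelope built on $\{y\}\cup\bigcup_{a\text{ fast}}W_a$, with gate $\{y\}$ and all other spreaders frozen at $B$. There are fewer than $j$ slow children, so $y$ is weak in its quiet state and its birth rate is at most $k\varepsilon$.

During a busy period of $Y$, the chains $Y_a$ dominate it until an overflow. This holds because $y$ has fewer than $2j\le\eta k$ satellites playing $B$ until then, so the cap is valid.

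Also run the envelopes of the fast children, started quiet. The proof of Lemma 5 applies to $Y$. So after an overflow, they spend expected time at most $K$ all quiet before $Y$ becomes quiet. Over the whole busy period, their expected all-quiet time is therefore at most $5+K\cdot K^{-1}=6$. Lemma 4(i) gives
$$w_Y\le6k\varepsilon\zeta_{\rm f}.$$
If there are no fast children, then $w_Y=0$.

*Step 4: the slow children.* The chain $Y$ and the envelopes of the slow children are independent, and together they dominate the envelope of $v$. While they are all quiet, only $y$ and the slow satellites can be $B$, and those satellites are sheltered. The last paragraph of the proof of Lemma 5 bounds the expected all-quiet time needed to clear them by $2k$.

The argument for (3), with $Y$ in the role of a star child, now gives
$$w_v\le w_Y\zeta_{\rm s}+k\varepsilon\cdot2k\,(1+w_Y)\zeta_{\rm s}\le5k^2\varepsilon\zeta_v .\qquad∎$$

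### S3.5 Summing over the Environment

Put $z_v=\varepsilon^{-1/2}w_v$ for star nodes and $z_v=\varepsilon^{-1/4}w_v$ for line nodes. We claim that
$$z_v\le\varepsilon^{1/5}K^{3D_v}\prod_{a\text{ child of }v}(1+z_a).\tag{4}$$

The sum in (3) is empty for a star node. For a line node it is at most $k\varepsilon^{1/2}\prod_a(1+z_a)$. If $D_v\ge1$, then $b_v\tau_v\le k^2K^{D_v+1}\le\varepsilon K^{3D_v}$. For a line node without defects, $b_v\tau_v\le2k^3\varepsilon$. Together with Lemma 6, these bounds prove (4) in all cases but one.

The remaining case is a star node with no defects and at least $j$ slow children. There (3) gives $w_v\le k\varepsilon K\zeta_v$. Share the factor $K$ among $j$ slow children, for which $1+w_a\le2w_a$. This gives
$$w_v\le k\varepsilon\prod_a(1+2K^{1/j}w_a).$$
Since $2K^{1/j}=k^{O(1)}\le\varepsilon^{-1/4}$, (4) follows.

Iterating (4) gives, for every $n$,
$$z_{\rm root}\le\Sigma:=\sum_{T}\prod_{v\in T}\varepsilon^{1/5}K^{3D_v},$$
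where $T$ runs over the finite subtrees of nodes that contain the root node. We show that $\Sigma<\infty$ almost surely.

Fix $T$ with $t$ nodes, and let $Q$ be the union of their sets of defects. It has three properties.

1. *We have $\sum_{v\in T}D_v\le7|Q|$.* The nodes whose regions contain a given vertex form a chain. The sets $W_v$ decrease along it, so the vertex is stranded at most once. Its distance from the gate never increases, and it drops at least once in every two steps. So this distance is at most two for at most six nodes.

2. *At least half of $Q$ is irregular.* In a stranded component, each regular vertex has two satellites in the same component, and different vertices have different satellites. All other members of $Q$ are irregular by definition.

3. *There are at most $e^t(2ek^3)^i$ possible sets $Q$ of size $i$.* Each component of $Q$ meets the fixed set of at most $2k^3t$ vertices within distance two of the gates of $T$. An exploration therefore identifies $Q$ by at most $2k^3t+ki$ membership queries, of which exactly $i$ are positive. Finally, $\binom{2k^3(t+i)}{i}\le e^t(2ek^3)^i$.

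Irregularity is independent across vertices, so
$$\mathbb P(|Q|=i)\le e^t\big(4ek^3e^{-ck/2}\big)^i.$$
Take $\theta=k^{-1/2}$. Then $K^{21\theta}=e^{o(k)}$, and hence $\mathbb EK^{21\theta|Q|}\le2e^t$. There are at most $(ek)^t$ subtrees with $t$ nodes. Since $x\mapsto x^\theta$ is subadditive,
$$\mathbb E\,\Sigma^\theta\le2\sum_{t\ge1}\big(e^2k\,\varepsilon^{\theta/5}\big)^t<\infty,$$
because $\varepsilon^{\theta/5}=e^{-\beta\eta\sqrt k/10}$.

Now start from a single $B$ at $o$. If the spreader component of $o$ is finite, there is nothing to prove. Otherwise the envelope of the root node dominates the truncated game. While this envelope is quiet, only $o$ can be $B$, and it is sheltered. By Lemma 4(i), the expected extinction time given the placement is at most $2(1+\Sigma)$, for every $n$.

On any bounded time interval, the truncated and true games agree for all large $n$. Hence the true game also dies out in finite time almost surely, having reached only finitely many vertices. ∎

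## S4 Even Placement: Proof of Theorem 2

For part (a), put $p'=p$. For part (b), choose $p'$ strictly between $d/(d+g+1)$ and $p$. Call a vertex *balanced* if its number of fact-checking neighbors is within $k^{2/3}$ of $p'k$, and its number of shortcuts to fact-checkers is within $k^{2/3}$ of $p'm$.

Under independent placement with density $p'$, a vertex is unbalanced with probability at most $4e^{-2k^{1/3}}$. Each such event shares variables with at most $k^2$ others. In (a), Chebyshev's inequality shows that with high probability all but $N/k$ vertices have only balanced neighbors.

In (b), the Lovász local lemma [16] gives a placement in which every vertex is balanced, since $e(k^2+1)\cdot4e^{-2k^{1/3}}<1$. Double counting shows that it uses at most $(p'+k^{-1/3})N\le pN$ fact-checkers.

A balanced $A$ player earns at least $p'k-o(k)$. A balanced $B$ player earns at most $(d-(d+g)p')k+o(k)$, which is smaller by a positive multiple of $k$. So a spreader with only balanced neighbors, at least one of them $A$, plays $A$ after an update with probability at least $1-e^{-ck}$.

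Let $Z$ be the set of spreaders with no $A$ neighbor. While at least $(1-p)N/4$ players are $A$, (1) gives $|Z|=O(N/k)$. During this time, for some constant $C_2$, the number $|B_t|$ rises at rate at most $C_2N/k$ and falls at rate at least $(|B_t|-C_2N/k)/2$. Above $5C_2N/k$, it therefore falls at rate at least $2C_2N/k$.

Initially at least $(1-p)N/3$ players are $A$, with high probability. Comparison with a biased random walk now shows that the following hold with high probability. The number $|B_t|$ falls to $5C_2N/k$ within a time $t_k$ independent of $N$, before the number of $A$ players can fall to $(1-p)N/4$. It then stays below $6C_2N/k$ until time $e^{c_kN}$. This applies to both placements, and it proves (a).

In (b), each member of $Z$ has at least $(1-p)m$ shortcuts to $B_t$. By (1),
$$(1-p)m|Z|\le m|Z||B_t|/N+2\sqrt{m|Z||B_t|}.$$
While $|B_t|\le6C_2N/k$, this gives $|Z|=O(|B_t|/k)$. The drift of $|B_t|$ is then at most
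$$-\tfrac12(|B_t|-|Z|)+|Z|+ke^{-ck}|B_t|\le-\tfrac14|B_t| .$$
So fake news survives to a time $t\in[t_k,e^{c_kN}]$ with probability at most $Ne^{-(t-t_k)/4}+o(1)$. Taking $t=5\log N$ proves (b). ∎
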